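# A Sharp Parameter Threshold for Quadratic Convergence of the Burke–Xu Method on Solvable Monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Xu proved that their non-interior predictor–corrector method for the linear complementarity problem converges globally linearly and locally quadratically. Their hypotheses force the solution to be unique, and the quadratic rate also requires strict complementarity. We analyze the same algorithm without changing it. If the problem is monotone and solvable and the corrector parameter $\bar\sigma$ exceeds $3/4$, then from every admissible starting point the method either stops at a solution or generates triples $(x^k,y^k,\mu_k)$ that converge Q-quadratically. The solution set may be unbounded and need not contain a strictly complementary point. The threshold is sharp: on a problem with two variables, the rate can be merely linear for every $\bar\sigma\le 3/4$. For $P_0$ matrices satisfying the boundedness hypothesis of Burke and Xu, we also show that their bounded inverse hypothesis is equivalent to uniqueness of the solution. In that case the rate is quadratic for every $\bar\sigma$, without strict complementarity.

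**Key Words** linear complementarity, smoothing methods, quadratic convergence, nonisolated solutions, degeneracy

## 1 INTRODUCTION

The data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ define the *linear complementarity problem*

LCP$(q,M)$: Find $(x,y)\in\mathbb R^n\times\mathbb R^n$ such that

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

Non-interior path-following methods for (1.1) commonly use the Chen–Harker–Kanzow–Smale function [5, 12, 19]

$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2}.$$

Let $\Phi(x,y,\mu)$ be the vector with components $\phi(x_i,y_i,\mu)$, and put

$$F(x,y,\mu)=\big(Mx-y+q,\ \Phi(x,y,\mu),\ \mu\big). \tag{1.2}$$

The zeros of $F$ correspond to the solutions of (1.1). The points with $\mu>0$ at which its first two blocks vanish form the central path. Building on [2], Burke and Xu [3, 4] follow this path with two kinds of Newton step for $F$. The predictor aims at $\mu=0$. The corrector aims at $(1-\bar\sigma)\mu$, where $\bar\sigma\in(0,1)$ is a parameter.

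For a $P_0$ matrix, Theorems 4.1 and 4.2 of [3] give global linear convergence under a boundedness hypothesis (A) and a uniform bound (B) on the inverse Jacobian. They give quadratic convergence if, in addition, the solution is strictly complementary. Hypotheses (A) and (B) imply that the solution is unique [3, Proposition 4.1].

Bounded inverses are also assumed in the analyses of related methods by Chen and Xiu [6] and Hien and Chua [10]. Qi, Sun and Zhou [17] avoid strict complementarity but keep a nonsingularity condition. Tseng [21] showed that local error bounds can replace isolatedness of the solution in the analysis of smoothing methods, and we use that idea. Huang, Qi and Sun [11] give a smoothing method that converges quadratically on monotone problems when an accumulation point is strictly complementary.

Outside the smoothing family, fast convergence at degenerate solutions has been obtained with specially designed steps. Without strict complementarity, a broad class of interior point methods cannot converge superlinearly [16], while the modified methods of Mizuno [15] and Sturm [20] do. The LP-Newton method [8] treats nonisolated degenerate solutions by solving a linear program at each iteration.

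We show that the Burke–Xu method needs no new kind of step. Our results, for runs that do not stop at a solution, are as follows.

1. If LCP$(q,M)$ is monotone and solvable and $\bar\sigma>3/4$, then $(x^k,y^k,\mu_k)$ converges Q-quadratically to $(x^*,y^*,0)$ for some solution $(x^*,y^*)$. None of (A), (B) and strict complementarity is needed (Theorem 4.3).
2. The same rate holds for $\bar\sigma>3/4$ on solvable problems with a sufficient matrix, and on $P_0$ problems satisfying (A) and a weakened form of (B). In these nonmonotone cases we assume that the iterates, including the accepted predictor points, converge (Theorem 4.3).
3. Statement 1 fails for every $\bar\sigma\le3/4$ (Proposition 4.1).
4. For a $P_0$ matrix under (A), uniqueness of the solution implies (B) and gives $\mu_{k+1}=O(\mu_k^2)$ for every $\bar\sigma$, without strict complementarity (Proposition 2.1 and Theorem 4.2).

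The global linear rate is retained in all of these settings (Theorem 4.1).

The number $3/4$ arises as follows. Suppose that a coordinate has size $\delta$, with $\mu\ll\delta\ll1$. The predictor sends it to $O(\delta^2)$, possibly with the wrong sign, and the method tolerates infeasibility only of order $\mu$. A full corrector step multiplies $\delta$ by about $2(1-\bar\sigma)$ and $\mu$ by $1-\bar\sigma$. It therefore multiplies $\delta^2/\mu$ by about $4(1-\bar\sigma)$.

On a face of the solution set of a monotone problem, the predictor behaves like the FOCUSS iteration of Gorodnitsky and Rao [9]. The squaring of small coordinates and the logarithmic descent function of Lemma 4.2 are familiar from that setting. The main new task is to prove that accepted and rejected predictor steps cannot alternate forever.

Section 2 estimates the Newton matrix on the neighborhood of the central path. Section 3 recalls the algorithm and describes its Newton points. Section 4 proves the convergence results.

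Products, quotients, square roots and minima of vectors are taken componentwise, and scalars are identified with constant vectors when convenient. The solution set is $\mathcal S$, and

$$\Lambda=\{(x,y):y=Mx+q\},\qquad \Lambda_0=\{(\xi,\eta):\eta=M\xi\}.$$

A $P_0$ matrix has no negative principal minor. The problem is *monotone* if $\xi^T\eta\ge0$ on $\Lambda_0$. The matrix $M$ is *sufficient* if, for some $\kappa\ge0$,

$$\sum_{\xi_i\eta_i<0}|\xi_i\eta_i|\le(1+4\kappa)\sum_{\xi_i\eta_i>0}\xi_i\eta_i\qquad\text{for all }(\xi,\eta)\in\Lambda_0. \tag{1.3}$$

This agrees with the usual definition by [22]. Sufficient matrices are $P_0$ and include the positive semidefinite ones [13]. The letters $c$ and $C$ denote positive constants. These constants, and those in $O(\cdot)$, may depend on the problem, the parameters and the starting point, but not on the iteration.

## 2 THE NEIGHBORHOOD AND THE NEWTON MATRIX

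Fix a norm on $\mathbb R^n$ and positive constants with $n_l\|\cdot\|_\infty\le\|\cdot\|\le n_u\|\cdot\|_\infty$. The method works in the slices

$$\mathcal N(\beta,\mu)=\{(x,y)\in\Lambda:\ \Phi(x,y,\mu)\le0,\ \|\Phi(x,y,\mu)\|\le\beta\mu\}.$$

To a point $(x,y,\mu)$ with $\mu>0$ we attach the vectors

$$z=x-y,\qquad w=\sqrt{z^2+4\mu^2},\qquad u=\tfrac12(w+z),\qquad v=\tfrac12(w-z).$$

They satisfy

$$u,v>0,\qquad uv=\mu^2,\qquad u+v=w\ge2\mu,\qquad \min(u,v)\le\mu,\qquad u-x=v-y=-\tfrac12\Phi .$$

Put $\beta_0=\beta/(2n_l)$. On $\mathcal N(\beta,\mu)$ we then have

$$0\le u-x=v-y\le\beta_0\mu,\qquad -\beta_0\mu\le\min(x,y)\le\mu. \tag{2.1}$$

**Lemma 2.1** *Let $\mathcal S\ne\emptyset$. There is $\bar\mu>0$ such that, whenever $0<\mu\le\bar\mu$ and $(x,y)\in\mathcal N(\beta,\mu)$, some $(\bar x,\bar y)\in\mathcal S$ lies within $O(\mu)$ of both $(x,y)$ and $(u,v)$.*

**Proof.** Robinson's theorem on polyhedral multifunctions [18] gives $\operatorname{dist}((x,y),\mathcal S)\le C\|\min(x,y)\|_\infty$ for all $(x,y)\in\Lambda$ at which $\|\min(x,y)\|_\infty$ is below a fixed positive number. Now apply (2.1). ∎

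The Jacobian of the first two blocks of $F$ with respect to $(x,y)$ is

$$\mathcal J=\begin{bmatrix}M&-I\\ 2\operatorname{diag}(v/w)&2\operatorname{diag}(u/w)\end{bmatrix}.$$

It is nonsingular when $M$ is $P_0$ [12]. The two hypotheses of [3] are the following.

**Hypothesis (A):** For all $\beta,\mu_0>0$, the union of the slices $\mathcal N(\beta,\mu)$, $0<\mu\le\mu_0$, is bounded.

**Hypothesis (B):** For the given $\beta$ and $\mu_0$, the inverse $\mathcal J^{-1}$ is uniformly bounded on these slices.

Let $M$ be $P_0$. For each $r\in\mathbb R^n$, exactly one $(\xi,\eta)\in\Lambda_0$ satisfies $(v\xi+u\eta)/w=r$. Define the matrix $K=K(z,\mu)$ by $Kr=\xi-\eta$. Then

$$\xi=r+\frac uw\,Kr,\qquad \eta=r-\frac vw\,Kr. \tag{2.2}$$

Under (B), the matrix $K$ is bounded. Since $w\ge2\mu$, the next condition is therefore implied by (B). It allows entries of order $\mu^{-2}$.

**Hypothesis (B′):** For $0<\mu\le\mu_0$, $(x,y)\in\mathcal N(\beta,\mu)$ and all $i,j$,

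$$|K_{ij}|\le C\,\frac{\min\{w_i,w_j\}^2}{\mu^2}.$$

**Proposition 2.1**

(i) *If $M$ is sufficient, then (B′) holds.*

(ii) *If $M$ is $P_0$, (A) holds and the solution is unique, then (B) holds.*

**Proof.** (i) Let $z$ and $\mu>0$ be arbitrary, and take $r$ in (2.2) to be the $j$th unit vector. For $i\ne j$ we get $\xi_i\eta_i=-\mu^2K_{ij}^2/w_i^2$. Hence (1.3) forces $\xi_j\eta_j\ge0$. This means $-w_j/u_j\le K_{jj}\le w_j/v_j$, so $|K_{jj}|\le w_j^2/\mu^2$. The equation $v_j\xi_j+u_j\eta_j=w_j$ gives $\xi_j\eta_j\le w_j^2/(4\mu^2)$. By (1.3) again,

$$|K_{ij}|\le C\,w_iw_j/\mu^2\qquad(i\ne j). \tag{2.3}$$

To sharpen this, put $d=v/u$, $D=\operatorname{diag}(d)$ and $G=(M+D)^{-1}$. Every $d>0$ arises in this way. For $i\ne j$,

$$K_{ij}=(1+d_i)(1+d_j)G_{ij},\qquad w_i^2/\mu^2=(1+d_i)^2/d_i .$$

Thus (2.3) says that $|G_{ij}|\le C/\sqrt{d_id_j}$. Write $d^J=\prod_{l\in J}d_l$. Cramer's rule gives

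$$G_{ij}=\frac{\sum_{J\cap\{i,j\}=\emptyset}g_Jd^J}{\sum_Jp_Jd^J},$$

where the coefficients depend only on $M$, and the $p_J\ge0$ are principal minors.

Fix $J$ with $g_J\ne0$. Set $d_l=\tau$ for $l\in J$ and $d_l=1/\tau$ for $l\notin J\cup\{i,j\}$, and let $\tau\to\infty$. This yields

$$|g_J|\sqrt{d_id_j}\le C\big(p_J+p_{J\cup\{i\}}d_i+p_{J\cup\{j\}}d_j+p_{J\cup\{i,j\}}d_id_j\big)\qquad\text{for all }d_i,d_j>0 .$$

The quantities $d_id_j$ and $d_i/d_j$ can be sent independently to $0$ or $\infty$. It follows that $p_Jp_{J\cup\{i,j\}}>0$ or $p_{J\cup\{i\}}p_{J\cup\{j\}}>0$. In either case the denominator of $G_{ij}$ is at least $c\,d^J\min\{1+d_id_j,\ d_i+d_j\}$ for all $d>0$. Summing over $J$ gives

$$|K_{ij}|\le C\frac{(1+d_i)(1+d_j)}{\min\{1+d_id_j,\ d_i+d_j\}}\le C\frac{(1+d_i)^2}{d_i}=C\frac{w_i^2}{\mu^2}.$$

The second expression is symmetric in $i$ and $j$, so the same bound holds with $w_j$.

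(ii) Let $(x^*,y^*)$ be the solution. We first find an index set $J$ with

$$\{i:x_i^*>0\}\subseteq J\subseteq\{i:y_i^*=0\},\qquad \det M_{JJ}>0, \tag{2.4}$$

where the empty determinant is $1$.

For $\tau\in[0,1]$ and $p\in\mathbb R^n$, consider the complementarity problem for the map $x\mapsto Mx+q+p+\tau(x-x^*)$. If $\tau>0$, then $M+\tau I$ is a $P$ matrix, so there is a unique solution $x(\tau,p)$, and it is continuous in $(\tau,p)$ [7]. If $p=0$, the only solution is $x^*$, for every $\tau\in[0,1]$.

Take a small ball centered at $x^*$. By compactness, for all small $p$ none of these problems has a solution on its boundary. Also $x(1,p)$ lies inside the ball. Hence $x(\tau,p)$ lies inside for all $\tau\in(0,1]$. A cluster point $x'$ as $\tau\downarrow0$ solves LCP$(q+p,M)$.

If the ball and $p$ are small, then $J=\{i:x_i'>0\}$ satisfies the inclusions in (2.4), and $M_{JJ}x'_J=-(q+p)_J$. Choose $p$ so that $(q+p)_{J'}$ is outside the range of $M_{J'J'}$ for every singular $M_{J'J'}$. This excludes only finitely many proper affine subspaces, and (2.4) follows.

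Now put $\omega=u/w$. The matrix $\mathcal J$ is a continuous function of $\omega\in[0,1]^n$, and

$$|\det\mathcal J|=2^n\sum_J\det M_{JJ}\prod_{i\in J}\omega_i\prod_{i\notin J}(1-\omega_i).$$

It suffices to show that this sum is positive at every limit $\omega$ of vectors $u/w$ taken from the slices with $\mu\le\mu_0$. We may assume that the corresponding values of $\mu$ converge.

If their limit is positive, (A) gives $\omega\in(0,1)^n$, and the term $J=\emptyset$ is positive. If $\mu\to0$, Lemma 2.1 gives $(u,v)=(x^*,y^*)+O(\mu)$. Then $\omega_i=1$ when $x_i^*>0$, and $\omega_i=0$ when $y_i^*>0$. For the other indices, $u_i,v_i=O(\mu)$ and $u_iv_i=\mu^2$, so $0<\omega_i<1$. The term given by (2.4) is therefore positive. ∎

**Remark.** Estimate (2.3) is of a standard interior point type [13], and Ma, Végh and Vladu [14] characterize sufficient matrices by a bound of this kind. The expansion in minors follows a classical approach to weighted least squares [1]. Part (ii) is the converse of [3, Proposition 4.1].

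We collect our working assumptions in one condition.

**Hypothesis (H):** $M$ is $P_0$ and $\mathcal S\neq\emptyset$. In addition, either $M$ is sufficient, or (A) and (B′) hold.

By Proposition 2.1, (H) always implies (B′). It is satisfied by every solvable monotone problem and by every problem covered by [3, Theorem 4.1].

## 3 THE PREDICTOR–CORRECTOR ALGORITHM

The linearization of $\Phi$ at $(x,y,\mu)$, evaluated at $(x',y',\mu')$, equals $2(vx'+uy'-2\mu\mu')/w$. A full Newton step for $F=(0,0,\theta\mu)$ therefore leads to the *Newton point* $(x(\theta),y(\theta))$ determined by

$$(x(\theta),y(\theta))\in\Lambda,\qquad v\,x(\theta)+u\,y(\theta)=2\theta\mu^2. \tag{3.1}$$

With $z(\theta)=x(\theta)-y(\theta)$, we have

$$x(\theta)=\frac{2\theta\mu^2}{w}+\frac uw\,z(\theta),\qquad y(\theta)=\frac{2\theta\mu^2}{w}-\frac vw\,z(\theta). \tag{3.2}$$

For any comparison point $(x',y')\in\Lambda$, the definition of $K$ gives

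$$z(\theta)-(x'-y')=K\,\frac{2\theta\mu^2-vx'-uy'}{w}. \tag{3.3}$$

Put $\bar\theta=1-\bar\sigma$. The superscripts $P$ and $C$ refer to the Newton points with $\theta=0$ and $\theta=\bar\theta$.

**The Algorithm** (Burke and Xu [3])

**Step 0** (Initialization). Take $\bar\sigma,\alpha_1,\alpha_2\in(0,1)$, $\beta>2n_u$, $\mu_0>0$ and $(x^0,y^0)\in\mathcal N(\beta,\mu_0)$.

**Step 1** (Predictor). Compute $(x^P,y^P)$ at $(x^k,y^k,\mu_k)$, and stop if it is a solution. Otherwise consider the test

$$\|\Phi(x^P,y^P,\nu)\|\le\beta\nu. \tag{3.4}$$

If it fails for $\nu=\mu_k$, the predictor is *rejected*, and $(\hat x^k,\hat y^k,\hat\mu_k)=(x^k,y^k,\mu_k)$. If it holds, the predictor is *accepted*. In that case $(\hat x^k,\hat y^k)=(x^P,y^P)$, and $\hat\mu_k$ is the last of the values $\nu=\mu_k,\alpha_1\mu_k,\alpha_1^2\mu_k,\dots$ before the first failure of (3.4).

**Step 2** (Corrector). Compute $(x^C,y^C)$ at $(\hat x^k,\hat y^k,\hat\mu_k)$. Set

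$$(x^{k+1},y^{k+1},\mu_{k+1})=(1-\lambda_k)(\hat x^k,\hat y^k,\hat\mu_k)+\lambda_k(x^C,y^C,\bar\theta\hat\mu_k),$$

where $\lambda_k$ is the largest of $1,\alpha_2,\alpha_2^2,\dots$ for which $\|\Phi(x^{k+1},y^{k+1},\mu_{k+1})\|\le\beta\mu_{k+1}$. Return to Step 1.

**Remarks.**

- Any $x^0\in\mathbb R^n$, with $y^0=Mx^0+q$, is admissible for suitable $\mu_0$ and $\beta$.
- We use [3, Theorem 3.1]: if $M$ is $P_0$, the algorithm is well defined, $(x^k,y^k)\in\mathcal N(\beta,\mu_k)$, $(\hat x^k,\hat y^k)\in\mathcal N(\beta,\hat\mu_k)$, and $0<\mu_{k+1}<\hat\mu_k\le\mu_k$.

**Lemma 3.1** *Let $M$ be $P_0$, and suppose that Step 1 does not stop. Put $m=\|\min(x^P,y^P)\|_\infty$ and $C_1=2n_u/(\beta-2n_u)$. If $C_1m\le\mu_k$, the predictor is accepted. Whenever it is accepted,*

$$m/\beta_0\le\hat\mu_k\le C_1m/\alpha_1 .$$

**Proof.** We have $|\phi(a,b,\nu)|\le2|\min(a,b)|+2\nu$, so (3.4) holds for every $\nu\ge C_1m$. This proves the first claim. It also proves the upper bound, because (3.4) fails at $\alpha_1\hat\mu_k$. By (3.2), $\min(x^P,y^P)\le0$. The lower bound now follows from (2.1) at the accepted point. ∎

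**Lemma 3.2** *Assume (H). Let $0<\mu\le\mu_0$, $(x,y)\in\mathcal N(\beta,\mu)$ and $\theta\in[0,1]$. Then*

(i) $z_i(\theta)=O(w_i)$ *for all $i$.*

*If $\mu$ is sufficiently small, then also*

(ii) $z(\theta)=z+(1-2\theta)(z^P-z)+O(\mu)$,

(iii) $|z_i^P|\le C_2w_i^2$ *for all $i$, with a constant $C_2$.*

**Proof.** (i) We first find a solution $(\bar x,\bar y)$ with

$$v\bar x+u\bar y=O(\mu^2). \tag{3.5}$$

For $\mu\le\bar\mu$, use the solution from Lemma 2.1. If $\bar y_j=0$, then $v_j=O(\mu)$, and hence $v_jw_j=\mu^2+v_j^2=O(\mu^2)$. In this case $\mu^2-v_j\bar x_j=v_j(u_j-\bar x_j)=O(\mu v_j)$. The case $\bar x_j=0$ is symmetric. Thus

$$\mu^2-v_j\bar x_j-u_j\bar y_j=O(\mu^3/w_j)\qquad\text{for all }j, \tag{3.6}$$

which implies (3.5).

For $\bar\mu<\mu\le\mu_0$, fix any solution. We need only show that $v\bar x+u\bar y$ is bounded, and this is immediate under (A). If $M$ is sufficient, use the identity

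$$(x_j-\bar x_j)(y_j-\bar y_j)=x_jy_j+(u_j-x_j)(\bar x_j+\bar y_j)-(v_j\bar x_j+u_j\bar y_j).$$

By (2.1), $x_jy_j\le\max\{1,\beta_0^2\}\mu^2$, and the second term on the right is bounded. So the left sides are bounded above for all $j$. By (1.3) they are also bounded below, and (3.5) follows.

Now apply (3.3) with the comparison point $(\bar x,\bar y)$. The $j$th component of the vector multiplying $K$ is $O(\mu^2/w_j)$, while $|K_{ij}|\le Cw_iw_j/\mu^2$. Hence $z_i(\theta)-(\bar x_i-\bar y_i)=O(w_i)$. Finally, (3.5) gives $\bar x_i=O(u_i)$ and $\bar y_i=O(v_i)$.

(ii) Take $\theta=1/2$ in (3.3), and combine (3.6) with $|K_{ij}|\le Cw_j^2/\mu^2$. This gives $z(1/2)=\bar x-\bar y+O(\mu)=z+O(\mu)$. Since $z(\theta)$ is affine in $\theta$, (ii) follows.

(iii) The set $\mathcal S$ is a finite union of polyhedra in the nonnegative orthant. Let $N$ be the total number of their vertices. The solution $(\bar x,\bar y)$ from Lemma 2.1 is a convex combination of vertices plus a nonnegative vector. Some vertex therefore satisfies $(x^\circ,y^\circ)\le N(\bar x,\bar y)$.

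There are finitely many vertices. So, for small $\mu$, $x_j^\circ>0$ implies $u_j\ge c$, and $y_j^\circ>0$ implies $v_j\ge c$. Consequently $(vx^\circ+uy^\circ)/w=O(\mu^2)$. By (3.3) and $|K_{ij}|\le Cw_i^2/\mu^2$,

$$z_i^P-(x_i^\circ-y_i^\circ)=O(w_i^2).$$

The term $x_i^\circ-y_i^\circ$ is bounded, and it vanishes unless $w_i\ge c$. So it too is $O(w_i^2)$. ∎

If $z_i\ge0$, then $u_i\ge w_i/2$. For small $\mu$, relations (3.1), (3.2) and part (iii) therefore give

$$y_i^P=-\mu^2x_i^P/u_i^2=O(\mu^2)\qquad\text{whenever }z_i\ge0. \tag{3.7}$$

Symmetrically, $x_i^P=O(\mu^2)$ whenever $z_i\le0$.

## 4 CONVERGENCE

In Theorems 4.1–4.3 and Lemmas 4.1–4.2, we assume that the algorithm does not stop at a solution.

**Theorem 4.1** *(Global Linear Convergence) Assume (H), and let $\bar\sigma\in(0,1)$. There is $\bar\lambda\in(0,1]$ such that $\lambda_k\ge\bar\lambda$ for all $k$. Hence $\mu_{k+1}\le(1-\bar\sigma\bar\lambda)\mu_k$, and $\operatorname{dist}((x^k,y^k),\mathcal S)=O(\mu_k)$.*

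**Proof.** Let $(x,y,\mu)$ be the point at which Step 2 begins. Write $z_\lambda,\mu_\lambda,w_\lambda,\Phi_\lambda$ for the values at step length $\lambda$. The linearization of $w_\lambda$ is $\ell_\lambda=(zz_\lambda+4\mu\mu_\lambda)/w$, and the Newton equation gives

$$\Phi_\lambda=(1-\lambda)\Phi(x,y,\mu)-(w_\lambda-\ell_\lambda).$$

By Lagrange's identity and Lemma 3.2(i),

$$w_\lambda^2-\ell_\lambda^2=\frac{4\lambda^2\mu^2(z^C-z+\bar\sigma z)^2}{w^2}=O(\lambda^2\mu^2).$$

The same lemma gives $\ell_\lambda=w(1+O(\lambda))$, so $\ell_\lambda\ge\mu$ for all $\lambda$ below a fixed positive number. For such $\lambda$,

$$\|\Phi_\lambda\|\le(1-\lambda)\beta\mu+C\lambda^2\mu .$$

The right side is at most $(1-\bar\sigma\lambda)\beta\mu$ when $\lambda\le\bar\theta\beta/C$. Backtracking therefore ends above a fixed $\bar\lambda>0$. The distance bound follows from Lemma 2.1. ∎

**Theorem 4.2** *(Quadratic Convergence to a Unique Solution) Let $M$ be $P_0$, let (A) hold, and let $(x^*,y^*)$ be the only solution. For every $\bar\sigma\in(0,1)$, the conclusions of Theorem 4.1 hold and $\mu_{k+1}=O(\mu_k^2)$.*

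**Proof.** Proposition 2.1(ii) gives (B), and hence (H). At the $k$th iterate, $(u,v)=(x^*,y^*)+O(\mu_k)$. Since $uv=\mu_k^2$, it follows that $(vx^*+uy^*)/w=O(\mu_k^2)$. As $K$ is bounded, (2.2) gives $(x^P,y^P)=(x^*,y^*)+O(\mu_k^2)$. Thus $m=O(\mu_k^2)$. By Lemma 3.1, the predictor is eventually accepted, with $\hat\mu_k=O(\mu_k^2)$. ∎

We now drop uniqueness. Assume (H) and $\bar\sigma>1/2$. A *move* is an accepted predictor step or a corrector step. We write $(x,y,\mu)$ for the point at which a move begins and mark the values after it by $+$. The superscript $P$ denotes the Newton point with $\theta=0$ at $(x,y,\mu)$, whether or not the algorithm computes it. A statement holds at *late* points if it holds with finitely many exceptions.

By Lemma 3.2(ii), every late move satisfies

$$z^+=z+t(z^P-z)+O(\mu),\qquad \bar t\le t\le1, \tag{4.1}$$

where $\bar t=(2\bar\sigma-1)\bar\lambda$. Here $t=1$ for a predictor, and $t=(2\bar\sigma-1)\lambda$ for a corrector of length $\lambda$. Since $w^+\le|z^+|+2\mu^+$, Lemma 3.2(iii) provides a constant $C_3$ with

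$$w_i^+\le(1-t)w_i+C_2tw_i^2+C_3\mu. \tag{4.2}$$

**Lemma 4.1** *Assume (H) and $\bar\sigma>1/2$. There is a partition of the indices into sets $Z$ and $L$ with the following properties.*

(i) *The quantity $\rho=\mu+\max_{i\in Z}w_i$, with $\max\emptyset=0$, is summable over the moves. Its values at all subsequent points are at most $C\rho$.*

(ii) *For $i\in L$, the late values of $z_i$ have one sign and are bounded away from zero.*

**Proof.** Put $\delta=1/(2C_2)$. Discard finitely many moves, so that (4.2) holds and $C_3\mu\le\bar t\delta/2$. If $w_i\le\delta$, then

$$w_i^+\le(1-\bar t/2)w_i+C_3\mu\le\delta .$$

Let $Z$ consist of the indices for which $w_i\le\delta$ occurs at some remaining point. For these indices the displayed recursion holds from then on. Since $\mu$ is nonincreasing and summable, (i) follows.

For the other indices, $|z_i|\ge\delta-2\mu$. Suppose that $z_i>0$. Then $v_i\le\mu$. By (2.1), (3.2) and Lemma 3.2(i), both $y_i$ and $y_i(\theta)$ are $O(\mu)$, and so $y_i^+=O(\mu)$. Since $x_i^+\ge-\beta_0\mu$, we get $z_i^+\ge-C\mu$. At late points this forces $z_i^+>0$. The case $z_i<0$ is symmetric. ∎

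Interchanging the names of $x_i$ and $y_i$ interchanges $u_i$ and $v_i$, and changes the signs of $z_i$ and of the $i$th row of $K$. It preserves (B′), the relations (3.1)–(3.7), (4.1), (4.2), and the form $\xi^T\eta$. In the next two proofs we use $\Lambda$ only as an affine space with direction $\Lambda_0$. We may therefore assume that $z_i>0$ for $i\in L$. At late points,

$$\begin{aligned}
&i\in L:&&u_i\ge c,\quad x_i=u_i+O(\mu),\quad y_i=O(\mu),\quad y_i^P=O(\mu^2);\\
&i\in Z:&&x_i,\,y_i=O(\rho),\quad x_i^P,\,y_i^P=O(\rho^2).
\end{aligned} \tag{4.3}$$

Define the subspace

$$T=\{\xi:(\xi,0)\in\Lambda_0,\ \xi_Z=0\}.$$

The distance from a vector to the kernel of a fixed linear map is at most a constant times the norm of its image. Hence

$$\operatorname{dist}(\xi,T)=O(\|\eta\|_\infty+\|\xi_Z\|_\infty)\qquad\text{for }(\xi,\eta)\in\Lambda_0. \tag{4.4}$$

**Lemma 4.2** *If the problem is monotone and solvable and $\bar\sigma>1/2$, then $(x^k,y^k)$ and $(\hat x^k,\hat y^k)$ converge to a common solution.*

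**Proof.** Let $\xi\in T$ and $(\xi',\eta')\in\Lambda_0$. Monotonicity gives $(\xi'+s\xi)^T\eta'\ge0$ for all real $s$, so $\xi^T\eta'=0$. Thus $\xi^Ty$ is constant on $\Lambda$. The constant is zero, because $y\to0$ along the moves.

For $i\in L$, put $a_i=x_i^P/u_i-1$. These numbers are bounded, by (3.2) and Lemma 3.2(i). From $\xi^Ty^P=0$ and (3.7),

$$\sum_{i\in L}\xi_i\,\frac{1+a_i}{u_i}=0\qquad\text{for all }\xi\in T. \tag{4.5}$$

Apply (4.4) to $(x^P-x,\,y^P-y)$. By (4.3), there is $\xi\in T$ with $\xi_i=a_iu_i+O(\rho)$ on $L$. Then (4.5) becomes

$$\sum_{i\in L}a_i=-\|a\|_2^2+O(\rho).$$

By (4.1) and (4.3), $u_i^+/u_i=1+ta_i+O(\mu)$ on $L$. The inequality $\log s\le s-1$ now gives

$$\sum_{i\in L}\log u_i^+\le\sum_{i\in L}\log u_i-\bar t\,\|a\|_2^2+O(\rho).$$

The sums of logarithms are bounded below and $\rho$ is summable. Hence $a\to0$.

Take two late points, and mark the second by primes. By (4.4), there is $\xi\in T$ with $\xi_i=u_i-u_i'+O(\rho+\rho')$ on $L$. Put $g_i=u_i/u_i'$ and subtract the two instances of (4.5):

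$$\sum_{i\in L}\big[(g_i-1)(1+a_i')-(1-1/g_i)(1+a_i)\big]=O(\rho+\rho').$$

Let $Q_i=g_i+1/g_i-2\ge0$. Both $|g_i-1|$ and $|1-1/g_i|$ are at most $Q_i+2$. Therefore

$$\sum_{i\in L}Q_i\le(\|a\|_2+\|a'\|_2)\sum_{i\in L}(Q_i+2)+O(\rho+\rho').$$

It follows that $g_i\to1$ as both points advance along the sequence. So $\log u_i$ is a Cauchy sequence for each $i\in L$. By (4.3), the points converge, and their limit is a solution. ∎

**Theorem 4.3** *(Quadratic Convergence without Uniqueness) Let $3/4<\bar\sigma<1$. Suppose that either*

(a) *LCP$(q,M)$ is monotone and solvable, or*

(b) *(H) holds, and $(x^k,y^k)$ and $(\hat x^k,\hat y^k)$ converge to a common limit.*

*Then the predictor is accepted for all large $k$, the iterates converge to a solution $(x^*,y^*)$, and*

$$\|(x^{k+1}-x^*,\,y^{k+1}-y^*,\,\mu_{k+1})\|_\infty=O\big(\|(x^k-x^*,\,y^k-y^*,\,\mu_k)\|_\infty^2\big). \tag{4.6}$$

**Proof.** Lemma 4.2 shows that (a) implies (b), so assume (b). The limit is a solution by Theorem 4.1. With the naming convention above, $y^*=0$, $x_Z^*=0$ and $x_L^*>0$. The set $L$ is nonempty. Otherwise $(0,0)\in\Lambda$, and by (3.1) the first predictor would return this solution.

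*Part 1: the distance to the limit is $O(\rho)$.* By (4.1), $z^P-z\to0$, and so $x^P\to x^*$. The vectors $(x^P-x^*,y^P)/\mu^2$ lie in $\Lambda_0$, and (3.7) gives

$$y_i^P/\mu^2\to-1/x_i^*\qquad(i\in L). \tag{4.7}$$

The subspace $\{\eta_L:(\xi,\eta)\in\Lambda_0\}$ is closed. Hence there is a fixed $(\xi^*,\eta^*)\in\Lambda_0$ with $\eta_i^*=-1/x_i^*$ on $L$.

Put $E=\|z-x^*\|_\infty$. By (4.4), choose $\xi\in T$ with $\xi=z-x^*+O(\rho)$. Use the comparison point

$$(x',y')=(x^*+2\xi+\mu^2\xi^*,\ \mu^2\eta^*)\in\Lambda,$$

and put $r=(vx'+uy')/w$. For $i\in Z$, we have $r_i=O(\mu^2)$. For $i\in L$, we have $u_i=x_i^*+\xi_i+O(\rho)$, and so

$$r_i=\mu^2\frac{u_i}{w_i}\left(\frac{x_i^*+2\xi_i+O(\mu^2)}{u_i^2}-\frac1{x_i^*}\right)=O\big(\mu^2(\rho+E^2)\big).$$

Now (3.3) and $|K_{ji}|\le Cw_i^2/\mu^2$ give

$$z^P-x^*=2(z-x^*)+O(\rho+E^2).$$

Together with (4.1) and $E\to0$, this gives $E^+\ge(1+\bar t/2)E-C_4\rho$ at late points, for some constant $C_4$.

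Let $\bar\rho$ be the supremum of $\rho$ over the current and all subsequent points. If $E>4C_4\bar\rho/\bar t$, then by induction $E$ grows by a factor of at least $1+\bar t/4$ at every subsequent move. This contradicts $E\to0$. Since $\bar\rho=O(\rho)$, we conclude that

$$z=x^*+O(\rho),\qquad x=x^*+O(\rho),\qquad x^P=x^*+O(\rho). \tag{4.8}$$

*Part 2: it suffices to rule out late rejections.* By (4.3), (4.8) and $w_i\le|z_i|+2\mu$, the norm $\|(x-x^*,y-y^*,\mu)\|_\infty$ lies between two positive multiples of $\rho$.

At late points $x_L^P>0$, so (4.3) and (4.7) give $c\mu^2\le m\le C\rho^2$. By Lemma 3.1, there is $c_0\in(0,1)$ such that every late accepted predictor satisfies

$$c_0\mu^2\le\mu^+\le C\rho^2. \tag{4.9}$$

Such a move also satisfies

$$w_i^+\le C_2w_i^2+2\mu^+, \tag{4.10}$$

and hence $\rho^+=O(\rho^2)$. The next corrector increases $\rho$ by at most a constant factor. Thus (4.6) holds once all late predictors are accepted.

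*Part 3: nondecreasing exponents.* Since $\bar\theta<1/4$, we can choose $\gamma_*\in(1/2,1)$ with $\bar\theta^{\gamma_*}>2\bar\theta$. The function

$$\lambda\mapsto(1-\bar\sigma\lambda)^{\gamma_*}-1+(2\bar\sigma-1)\lambda$$

is concave on $[0,1]$, vanishes at $0$, and equals $\bar\theta^{\gamma_*}-2\bar\theta$ at $1$. With $\varepsilon=\bar\lambda(\bar\theta^{\gamma_*}-2\bar\theta)\in(0,1)$, every corrector therefore satisfies

$$1-t+\varepsilon\le(\mu^+/\mu)^{\gamma_*}. \tag{4.11}$$

Put $\delta_1=\varepsilon/(2C_2)$. For $i\in Z$, define at late points

$$\gamma_i=\min\left\{\gamma_*,\ \frac{\log(w_i/\delta_1)}{\log(c_0\mu)}\right\}>0.$$

Then $w_i\le W:=\delta_1(c_0\mu)^{\gamma_i}\le\delta_1$, and $w_i=W$ if $\gamma_i<\gamma_*$. Also $\mu/W\to0$, because $\gamma_i\le\gamma_*<1$.

For a late corrector, (4.2) and (4.11) give

$$w_i^+\le(1-t+\varepsilon)W\le\delta_1(c_0\mu^+)^{\gamma_i}.$$

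For a late accepted predictor, (4.9) gives $(c_0\mu)^2\le c_0\mu^+$. Then (4.10) gives

$$w_i^+\le\tfrac12\delta_1(c_0\mu^+)^{\gamma_i}+2\mu^+\le\delta_1(c_0\mu^+)^{\gamma_i}.$$

So each $\gamma_i$ is eventually nondecreasing. In particular, there is $\gamma_0\in(0,1/2]$ with

$$\rho=O(\mu^{\gamma_0}). \tag{4.12}$$

*Part 4: the effect of a corrector on the predictor.* Consider a late corrector move, and let $z^{P+}$ denote $z^P$ computed at its end point. We claim that

$$z_j^{P+}=(1-t)^2z_j^P+O(\rho w_j^2+\mu w_j)\qquad(j\in Z). \tag{4.13}$$

For this move, interchange names within $Z$ so that $z\ge0$. There are finitely many such choices, so the constants below are uniform.

By (3.7), $y^P=O(\mu^2)$. As in (4.4), there is $(\xi,0)\in\Lambda_0$ with $\xi=x^P-x^*+O(\mu^2)$. Use the comparison point

$$(x',y')=(x^*,0)+(1-t)^2(\xi,0)+(\mu^+/\mu)^2(x^P-x^*-\xi,\ y^P)\in\Lambda .$$

It satisfies $x'=x^*+(1-t)^2(x^P-x^*)+O(\mu^2)$ and $y'=(\mu^+/\mu)^2y^P$. By (3.7), its residual at the end point is

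$$r_i:=\frac{v_i^+x_i'+u_i^+y_i'}{w_i^+}=(\mu^+)^2\,\frac{u_i^+}{w_i^+}\left[\frac{x_i'}{(u_i^+)^2}-\frac{x_i^P}{u_i^2}\right].$$

For $i\in L$, the numbers $x_i'$, $x_i^P$, $u_i$ and $u_i^+$ all equal $x_i^*+O(\rho)$, by (4.8). So the bracket is $O(\rho)$.

Let $i\in Z$. Since $u=\max(z,0)+O(\mu)$ at every point, (4.1) and Lemma 3.2(iii) give

$$u_i^+=(1-t)u_i+O(w_i^2+\mu).$$

By (4.2), $w_i^+=O(w_i)$. We also have $u_i^+\ge cw_i$. If $w_i/\mu$ exceeds a large constant, this follows from the last display, because $1-t\ge2\bar\theta$, $u_i\ge w_i/2$ and $w_i\to0$. Otherwise it follows from $u_i^+\ge(\mu^+)^2/w_i^+$ and $\mu^+\ge\bar\theta\mu$. Since $x_i^P=O(w_i^2)$, the bracket equals

$$x_i^P\,\frac{(1-t)^2u_i^2-(u_i^+)^2}{(u_iu_i^+)^2}+O\!\left(\frac{\mu^2}{w_i^2}\right)=O\!\left(w_i+\frac\mu{w_i}\right).$$

Thus $r_i=O\big(\mu^2(\rho+\mu/w_i)\big)$ for all $i$. Applying (3.3) and (B′) at the end point gives

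$$|z_j^{P+}-(x_j'-y_j')|\le C\sum_i\min\{w_i,w_j\}^2\Big(\rho+\frac\mu{w_i}\Big)=O(\rho w_j^2+\mu w_j).$$

For $j\in Z$, $x_j'-y_j'=(1-t)^2z_j^P+O(\mu^2)$. This proves (4.13).

*Part 5: only finitely many predictors are rejected.* At a rejection, $m>\mu/C_1$. By (3.2) and (3.7), an index with $z_iz_i^P\ge0$ contributes only $O(\mu^2)$ to $m$. At late points this covers all $i\in L$. Every late rejection therefore has a *blocking* index, that is, an index $j\in Z$ with

$$z_jz_j^P<0,\qquad C_2w_j^2\ge|z_j^P|>\mu/C_1 .$$

Suppose that $j$ is blocking infinitely often. Then the limit $\bar\gamma$ of the nondecreasing exponents $\gamma_j$ is at most $1/2$, and so is less than $\gamma_*$. Hence, along all late points,

$$w_j\ge\delta_1(c_0\mu)^{1/2},\qquad \frac{\log w_j}{\log\mu}\to\bar\gamma\le\frac12. \tag{4.14}$$

Assume that there are infinitely many rejections. There are two cases.

First suppose that all late predictors are rejected. Choose $j$ that is blocking infinitely often. By (4.14), $\mu/w_j\to0$. Every late move is a corrector, so (4.2) and (4.11) give $w_j^+\le(\mu^+/\mu)^{\gamma_*}w_j$. Thus $w_j=O(\mu^{\gamma_*})$, which contradicts (4.14).

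Otherwise, for infinitely many $k$ the predictor is rejected at iteration $k$ and accepted at iteration $k+1$. Choose $j$ that is blocking at infinitely many of these $k$. Apply Part 4 to the corrector of such an iteration $k$, and use hats for the predictor point accepted next. Thus $\hat z_j=z_j^{P+}$.

With the names used in Part 4, $z_j>0>z_j^P$. So (4.13) gives

$$\hat z_j\le C(\rho w_j^2+\mu w_j).$$

By (4.14), $z_j^+=(1-t)z_j+O(w_j^2+\mu)>0$. If $\hat z_j<0$, then (3.2) gives $\hat x_j\le\hat z_j/2$, and (2.1) gives $\hat z_j\ge-2\beta_0\hat\mu$. Combining the two bounds with (4.12) and (4.14), we obtain

$$\hat w_j=O(\hat\mu+\rho w_j^2+\mu w_j)=O(\hat\mu+\mu^{\gamma_0}w_j^2).$$

Here $\mu^{\gamma_0}w_j^2=\mu^{2\bar\gamma+\gamma_0+o(1)}$, and $\mu^2\le\hat\mu/c_0$ by (4.9). Since $\bar\gamma+\gamma_0/2<1$, it follows that

$$\frac{\log\hat w_j}{\log\hat\mu}\ge\bar\gamma+\frac{\gamma_0}2-o(1)$$

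along these iterations. This again contradicts (4.14).

So only finitely many predictors are rejected, and Part 2 completes the proof. ∎

**Remarks.**

- The Q-quadratic rate in (4.6) concerns the triple $(x^k,y^k,\mu_k)$. It implies that $\mu_k$ and $(x^k,y^k)$ each converge R-quadratically. We assert $\mu_{k+1}=O(\mu_k^2)$ only in Theorem 4.2.
- We do not know whether the convergence assumed in (b) is automatic for every sufficient matrix.

The last result shows that the range of $\bar\sigma$ in Theorem 4.3(a) cannot be enlarged. Let

$$M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad q=\begin{bmatrix}1\\-1\end{bmatrix}. \tag{4.15}$$

This problem is monotone. Its solutions are $x=(s,s+1)$, $y=0$, for $s\ge0$.

**Proposition 4.1** *Let $0<\bar\sigma\le3/4$ and $\beta>2n_u$, and let $\mu_0$ be sufficiently small. Start the algorithm on (4.15) at any point of $\mathcal N(\beta,\mu_0)$ with $x_1^0\ge1$. Then the algorithm never stops, every predictor is rejected, and $\mu_k=(1-\bar\sigma)^k\mu_0$ for all $k$.*

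These starting points have nonempty interior relative to $\Lambda$, because $\mathcal S$ lies in the interior of every slice relative to $\Lambda$ [3, Theorem 2.1].

**Proof.** On $\Lambda$ we have $y_1=x_1-x_2+1=-y_2$. By (2.1), $y=O(\mu)$ and $u_2-u_1=1+O(\mu)$ on $\mathcal N(\beta,\mu)$, with constants depending only on $\beta_0$. Take $\mu_0\le1$ so small that $1/2\le u_2-u_1\le3/2$. Solving (3.1) gives

$$y_1(\theta)=\frac{A_\theta\mu^2}{R},\qquad x_1(\theta)=2\theta u_1-\frac{A_\theta u_1^2}{R},$$

where $A_\theta=1-2\theta(u_2-u_1)$ and $R=\mu^2+u_1^2+u_2^2$. Note that

$$\max\{2u_1,\tfrac14\}\le R\le4(1+u_1)^2 .$$

Put $\psi=1/u_1$. Since $A_0=1$, we get $x_1^P\le-\tfrac14(1+\psi)^{-2}$. So the predictor is not a solution, and by Lemma 3.1 it is rejected whenever

$$\mu(1+\psi)^2<1/(4\beta_0). \tag{4.16}$$

For the corrector, $\bar\theta\ge1/4$ and $-2\le A_{\bar\theta}\le3/4$. With $s=3u_1/(2R)\le3/4$, this gives

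$$x_1^C\ge2\bar\theta u_1(1-s)>0,\qquad \|y^C\|_\infty\le8\mu^2 .$$

For small $\mu_0$ we also have $x_2^C=x_1^C+1-y_1^C>0$, and

$$\|\Phi(x^C,y^C,\bar\theta\mu)\|\le2n_u(8\mu^2+\bar\theta\mu)\le\beta\bar\theta\mu .$$

So the full corrector step is taken. Since $u_1^+\ge x_1^C$ and $1/(1-s)\le1+4s$,

$$\psi^+\le\frac{\psi}{2\bar\theta}+\frac{12}R\le\bar\theta^{-1/2}\psi+48 .$$

Put $C_5=48/(\bar\theta^{-1/2}-1)\ge48$. The last inequality shows that a corrector does not increase $\mu(\psi+C_5)^2$.

Initially $\psi\le1$. Choose $\mu_0$ so that $\mu_0(1+C_5)^2<1/(4\beta_0)$. By induction, (4.16) holds at every iterate. Hence every predictor is rejected and every corrector has unit length. ∎
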